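# Optimal test-set size and number of folds for cross-validated histograms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cross-validation requires choosing either the size $p$ of the test set (leave-$p$-out) or the number $V$ of folds. Oracle inequalities cannot settle this choice, since all procedures with $p/n\to0$ or $V\to\infty$ are equivalent at first order. Here the values of $p$ and $V$ minimizing the true risk of the selected estimator are determined, with exact constants, for regular histograms and any smooth non-uniform density.

The answer is governed by one functional $\kappa$ of the density. If $\kappa<2/3$, the optimal $p$ is of order $n^{5/6}\sqrt{\log n}$. If $\kappa<7/6$, the optimal $V$ is of order $n^{1/6}/\sqrt{\log n}$, and the resulting procedure beats every leave-$p$-out procedure. Above each threshold, leave-one-out is optimal in the corresponding family up to a negligible term.

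These results follow from an expansion of risk differences with accuracy $o(1/n)$. It also gives the optimal overpenalization factor, and data-driven choices of $p$ and $V$ attaining the optimum.

**Keywords:** Density estimation, histogram, model selection, leave-$p$-out, $V$-fold cross-validation, overpenalization, Edgeworth expansion.

## 1 Introduction

This paper asks how the data should be split when cross-validation (CV) is used to select a model. Splits are judged by the risk of the final estimator itself, not by an upper bound on it.

### 1.1 Overpenalization

Unbiased risk estimation leads to asymptotically optimal model selection in polynomial collections. For histograms, the method is due to Rudemo (1982) and its optimality to Stone (1985). Simulations nevertheless often favour a slightly larger penalty, and Saumard and Navarro (2018) built such a correction of AIC from deviation bounds. Arlot (2019) reviews the phenomenon and lists the data-driven choice of the overpenalization factor as an open problem.

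### 1.2 Cross-validation

Celisse (2009) obtained closed forms for the leave-$p$-out (Lpo) criterion of projection estimators, and showed that it overpenalizes by the factor $(2n-p)/(2n-2p)$. He asked how $p$ should depend on the size of the collection. He also concluded that $V$-fold CV (VFCV), being more variable, is superseded by Lpo.

Celisse (2014) proved first-order optimality whenever $p/n\to0$, and proposed a surrogate for the best $p$ by minimizing an upper bound. Arlot and Lerasle (2016) proved first-order optimality of VFCV whenever $V\to\infty$. They compared procedures further through a heuristic in which a smaller variance is better. On the other hand, Breiman and Spector (1992) observed that ten folds can select better than leave-one-out (Loo), and Arlot (2008) argued from overpenalization that the best $V$ should be smaller than $n$.

Local asymptotics of CV criteria were developed by Hall and Marron (1987) for kernels and by Maillard (2021) for trigonometric series. Recent results on the number of folds, such as those of Nachum et al. (2026), concern risk estimation. None of these works identifies the $p$ or the $V$ minimizing the risk of the selected estimator.

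### 1.3 Main contributions

Both minimizers are identified here for the choice of the number of bins of a regular histogram. Set
$$\kappa=\frac{\int s\,s'^2}{\int s^2\,\int s'^2},$$
where $s$ is the density. With explicit constants $C_1(s),C_2(s)>0$,
$$p^*\sim C_1(s)\,n^{5/6}\sqrt{\log n}\quad\text{if }\kappa<\tfrac23,\qquad V^*\sim C_2(s)\,\frac{n^{1/6}}{\sqrt{\log n}}\quad\text{if }\kappa<\tfrac76 .$$
Both thresholds are sharp, and the logarithm is that of the number of competing models. In particular, overpenalization is not always useful, and the extra variability of VFCV lowers the risk.

The main difficulty is the accuracy required. The risk is of order $n^{-2/3}$, its second-order term is of order $n^{-5/6}\sqrt{\log n}$, and the optimum is only decided at order $(\log n)/n$.

Section 2 sets the framework and Section 3 states the risk expansion. Section 4 derives the optimal procedures, and Section 5 makes them data-driven. Section 6 concludes, and the remaining proofs are in Section 7.

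## 2 Cross-validation for regular histograms

### 2.1 Statistical framework

Let $X_1,\dots,X_n$ be i.i.d. with density $s$ on $[0,1]$, and let $\|\cdot\|$ be the norm of $L^2([0,1])$. For the partition of $[0,1]$ into $D$ equal bins, put $K_D(x,y)=D$ if $x$ and $y$ share a bin, and $K_D(x,y)=0$ otherwise. This is the kernel of an orthogonal projection $\Pi_D$. The histogram, its mean and its squared bias are
$$\widehat s_D=\frac1n\sum_iK_D(X_i,\cdot),\qquad s_D=\Pi_Ds,\qquad\beta(D)=\|s-s_D\|^2 .$$
A criterion $\widehat R$ selects its smallest minimizer $\widehat D$ in a collection $\mathcal M_n$. Its risk is $\mathcal R=\mathbb E\|s-\widehat s_{\widehat D}\|^2$.

### 2.2 Cross-validation procedures

A histogram $t$ built on a training set is scored at a test point $X_i$ by $\|t\|^2-2t(X_i)$.

**Leave-$p$-out.** The score is averaged over all test sets of size $p$. By Celisse (2009, Proposition 3.1),
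$$\widehat R_p(D)=\frac1{n(n-p)}\Big[nD-\frac{n-p+1}{n-1}\sum_{i\ne j}K_D(X_i,X_j)\Big].\tag1$$
This formula makes sense for every real $p<n$, and negative values of $p$ underpenalize. The risk is denoted by $\mathcal R_{\rm Lpo}(p)$, and $\mathcal R_{\rm Loo}=\mathcal R_{\rm Lpo}(1)$.

**$V$-fold.** Observation $i$ receives a fixed label $\iota_i\in\{1,\dots,V\}$, and fold sizes differ by at most one. Each observation is scored with the histogram built on the other folds, and the $n$ scores are averaged. The risk is denoted by $\mathcal R_{\rm VF}(V)$.

### 2.3 Closed-form expressions

A *procedure* means either Lpo with real $p\in[-n,n/2]$, or VFCV with $2\le V\le n$. It has two parameters $\tau,\nu$ and a weight function $w$ on pairs of labels.

| | $\tau$ | $\nu$ | $w(\iota,\iota')$ |
|---|---|---|---|
| Lpo (a single label) | $n/(n-p)$ | $1$ | $1$ |
| VFCV | $V/(V-1)$ | $1+(\tau-1)(\tau+1)^2$ | $\tau^2$ if $\iota\ne\iota'$, and $-\tau$ otherwise |

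Thus $\tau\in[1/2,2]$, and the overpenalization factor is $(1+\tau)/2$. For fixed $\iota$ and uniform $\iota'$, the weight $w(\iota,\iota')$ has mean $1$ and mean square $\nu$.

**Lemma 2.1.** *For every procedure,*
$$-n\widehat R(D)=S_D-\big(\tau+O(1/n)\big)D,\qquad S_D=\frac1n\sum_{i\ne j}w_{ij}K_D(X_i,X_j),\tag2$$
*with deterministic symmetric weights $w_{ij}=w(\iota_i,\iota_j)+O(1/n)$. Moreover $r_i:=n^{-1}\sum_{j\ne i}w_{ij}=1+O(1/n)$.*

This is a variant, allowing unequal folds, of Lemma 1 in Arlot and Lerasle (2016).

## 3 Risk expansion

### 3.1 Preliminaries

Two assumptions are in force throughout.

**(Smo)** $s\in C^3([0,1])$ and $s$ is not constant.

**(Col)** $\mathcal M_n$ is the set of multiples of $k$ in $\{1,\dots,n\}$, where $1\le k=k_n\le n^{1/13}$.

The density may vanish. The usual collection has $k=1$, and other values of $k$ show the effect of the size of the collection. Define
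$$d=\Big(\frac{n\|s'\|^2}6\Big)^{1/3},\qquad L=\sqrt{2\log(n^{1/4}/k)},\qquad a=\frac23\|s\|^2,\qquad b=3\kappa a.$$
Here $d$ is the asymptotically optimal number of bins (Scott, 1979). Finally, let
$$H(\tau,\nu)=\frac{\tau^{-1/6}}{\sqrt{\nu a+\tau b}}\Big[a-\frac{(\tau-1)(\nu a-2\tau b)}{6\tau}\Big].\tag3$$

### 3.2 Main result

**Theorem 3.1.** *Assume (Smo) and (Col). There is $c>0$ such that, uniformly over all procedures as $n\to\infty$,*
$$\begin{aligned}n(\mathcal R-\mathcal R_{\rm Loo})={}&d\Big(\frac{\tau^{2/3}}2+\tau^{-1/3}-\frac32\Big)\\&+L\sqrt d\,\big[H(\tau,\nu)-H(1,1)+|\tau-1|\,o(1)\big]+O(n^{-c}).\end{aligned}\tag4$$
*Moreover $n\mathcal R_{\rm Loo}=3d/2+L\sqrt d\,[H(1,1)+o(1)]$.*

**Remarks.**

- The form of the remainder is essential. It is proportional to $|\tau-1|$, up to a term tending to zero, so that (4) can be minimized in $\tau$.
- The two terms in (3) have an interpretation. About $d^{3/4}/k$ models compete, and their criteria fluctuate almost independently. The first term is the excess loss of the winner. It comes from the negative correlation between CV and the loss, familiar from kernel smoothing (Hall and Johnstone, 1992). The second term is the effect of the drift of $\widehat D$ towards models with a more variable criterion.

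## 4 Optimal cross-validation

### 4.1 Optimal $p$ and $V$

Write $t_+=\max(t,0)$ and set
$$\varepsilon_n=\frac{\|s\|}{(6\|s'\|)^{1/3}}\,\frac L{n^{1/6}},\qquad\theta_{\rm Lpo}=\frac{(2-3\kappa)(1+6\kappa)}{(1+3\kappa)^{3/2}},\qquad\theta_{\rm VF}=\frac{(7-6\kappa)(2+3\kappa)}{(1+3\kappa)^{3/2}}.$$

**Theorem 4.1.** *Let $p^*$ minimize $\mathcal R_{\rm Lpo}$ over $\{1,\dots,n-1\}$, and let $V^*$ minimize $\mathcal R_{\rm VF}$ over $\{2,\dots,n\}$. Then*
$$\frac{p^*}{n\,\varepsilon_n}\to(\theta_{\rm Lpo})_+,\qquad\frac1{V^*\varepsilon_n}\to(\theta_{\rm VF})_+ .$$
*In each family, with the corresponding $\theta$,*
$$\mathcal R_{\rm Loo}-\min\mathcal R=\frac{\|s\|^2L^2}{36\,n}\big(\theta_+^2+o(1)\big).$$
*If $\theta<0$, this difference is $O(n^{-1-c})$. Over real $p\in[-n,n-1]$, the optimal overpenalization factor is $1+(\theta_{\rm Lpo}/2+o(1))\,\varepsilon_n$.*

*Proof.* First let $p>n/2$. By (1), the selected dimension is non-increasing in $p$. Lemma 7.1, applied with $p=n/2$, therefore gives $\widehat D\le0.8\,d$ with probability tending to one. The same lemma and (7) then give $n\mathcal R\ge(3/2+c)d$, which excludes these values of $p$.

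For all other choices, the first term of (4) is at least $cd(\tau-1)^2$ and the second is $O(L\sqrt d\,|\tau-1|)$. Since $\varepsilon_n=\frac L2\sqrt{a/d}$, a minimizer has $\tau=1+t\varepsilon_n$ with $t$ bounded. Differentiating (3) gives
$$\partial_\tau H(1,1)=-\frac{(2a-b)(a+2b)}{6(a+b)^{3/2}},\qquad\partial_\nu H(1,1)=-\frac{a^2}{2(a+b)^{3/2}}.$$
For VFCV, $\nu-1\sim4(\tau-1)$. The derivative of $H$ along each family is thus $-\sqrt a\,\theta/6$. Uniformly for bounded $t$, (4) becomes
$$n(\mathcal R-\mathcal R_{\rm Loo})=\frac{\|s\|^2L^2}{36}\big(t^2-2\theta t+|t|\,o(1)\big)+O(n^{-c}).\tag5$$
The values of $t$ available with integer $p$ or $V$ become dense in $[0,\infty)$, and real $p$ allows both signs. All claims follow. □

**Examples** (with $k=1$).

- For $s(x)=6x(1-x)$, $\kappa=1/2$. With rounded constants, $p^*\sim0.14\,n^{5/6}\sqrt{\log n}$ and $V^*\sim1.00\,n^{1/6}/\sqrt{\log n}$.
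- For $s(x)=2x$, $\kappa=3/4$. Underpenalizing is optimal, and yet the best VFCV beats Loo.
- For $s(x)=6x^5$, $\kappa=33/28>7/6$. Loo is optimal in both families up to $O(n^{-1-c})$.

### 4.2 Lpo versus VFCV

**Corollary 4.1.** *There is $c>0$ such that, for $n$ large enough,*
$$\mathcal R_{\rm VF}(V)<\mathcal R_{\rm Lpo}(n/V)\qquad\text{for all }2\le V\le n^{1/6+c}.$$
*If $\kappa<7/6$, then also $\mathcal R_{\rm VF}(V^*)<\min_{1\le p\le n-1}\mathcal R_{\rm Lpo}(p)$.*

*Proof.* The two procedures in the display have the same $\tau$, and $\partial_\nu H<0$ for $\tau\ge1$. By (4), $n$ times the difference of their risks is at most $-cL\sqrt d/V+O(n^{-c})$. The second claim follows from Theorem 4.1, because $\theta_{\rm VF}-\theta_{\rm Lpo}=12(1+3\kappa)^{-3/2}>0$. □

## 5 Adaptivity

Fix one of the two families. Its optimum depends on $s$ only through $Q=\theta\,\|s\|\,(6\|s'\|)^{-1/3}$.

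Estimate $s$ by the histogram with $\lceil n^{1/5}\rceil$ bins. Estimate $s'$ on each bin by the divided difference with a neighbouring bin. Let $\widetilde Q$ be the plug-in value of $Q$, or $0$ if it is undefined. With $\ell=\log n$ and an independent variable $\Theta$ uniform on $[0,1]$, put
$$\widehat Q=\big(\lfloor\ell\widetilde Q+\Theta\rfloor-\Theta\big)/\ell .$$
For Lpo, let $\widehat p$ be the integer of $[1,n/2]$ closest to $\widehat QLn^{5/6}$. For VFCV, let $\widehat V$ be the integer of $[2,n]$ closest to $n^{1/6}/(\widehat QL)$, with $\widehat V=n$ if $\widehat Q\le0$. Cross-validation is then run on the same sample.

**Theorem 5.1.** *The risks obtained with $\widehat p$ and $\widehat V$ are respectively $\mathcal R_{\rm Lpo}(p^*)+o(\ell/n)$ and $\mathcal R_{\rm VF}(V^*)+o(\ell/n)$.*

*Proof.* The notation $\prec$ is defined in Section 7.2.1. By Bernstein's inequality, both preliminary estimators have uniform error $\prec n^{-1/5}$. Hence $\widetilde Q-Q\prec n^{-1/5}$.

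Let $Q_\Theta=(\lfloor\ell Q+\Theta\rfloor-\Theta)/\ell$. Then $\mathbb P(\widehat Q\ne Q_\Theta)\prec n^{-1/5}$, and $\widehat Q\in\{Q_\Theta,Q_\Theta\pm1/\ell\}$ outside a negligible event. Given $\Theta$, each of these three values defines a procedure with $\tau-1=O(\varepsilon_n)$. By Lemma 7.1, $n$ times its loss is $3d/2+O_\prec(\sqrt d)$.

Replacing $\widehat Q$ by $Q_\Theta$ therefore changes $n\mathcal R$ by $O_\prec(n^{1/6-1/5})=o(1)$. Finally, $Q_\Theta=Q+O(1/\ell)$ is independent of the data, so (5) applies with $t=\theta_++o(1)$. □

## 6 Conclusion

### 6.1 Summary of main contributions

The risk-minimizing test-set size, number of folds and overpenalization factor have been determined for regular histograms, and the first two can be learnt from the data. When splitting helps, the optimal test fraction is proportional to the square root of the logarithm of the number of competing models. The least variable CV criterion need not select best.

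### 6.2 Discussion

The results are asymptotic and hold for a fixed density. The $o(1)$ terms may decrease slowly, and no claim is made about small samples. The proof uses the near independence of neighbouring regular histograms. Nested collections, and collections with many models per dimension, are not covered.

## 7 Proofs

### 7.1 Proof of Lemma 2.1

For Lpo, use (1). For VFCV, let $q_\iota=n/V+O(1)$ be the fold sizes. Then
$$n\widehat R(D)=\sum_\iota\Big[\frac{q_\iota}{(n-q_\iota)^2}\sum_{i,j:\ \iota_i,\iota_j\ne\iota}K_D(X_i,X_j)-\frac2{n-q_\iota}\sum_{i,j:\ \iota_i=\iota\ne\iota_j}K_D(X_i,X_j)\Big].$$
Here $1/(n-q_\iota)=\tau/n+O(n^{-2})$ and $\sum q_\iota=n$. The diagonal terms give $(\tau+O(1/n))D$. Up to $O(n^{-2})$, the symmetrized coefficient of a pair is $\tau^2(1-1/V)/n=\tau/n$ within a fold. Across folds it is $[\tau^2(1-2/V)-2\tau]/n=-\tau^2/n$. Summing over $j$ gives $r_i$. □

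### 7.2 Theorem 3.1

The preliminary results are stated first. The theorem is deduced from them in Section 7.2.3, and they are proved afterwards.

#### 7.2.1 Preliminaries

**Notation.** Positive constants $c,C$ may change from line to line. All bounds hold for large $n$, uniformly in the procedure and in the indices.

- $F\lesssim G$ means $|F|\le CG$.
- A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. An event is negligible if its probability is.
- $F\prec G$, or $F=O_\prec(G)$, means $|F|\le\ell^CG$ up to a negligible term, where $\ell=\log n$. For random $F$ this is required outside a negligible event.
- For functions of $D$, the symbol $\equiv$ means equality up to a possibly random term that does not depend on $D$.
- For tensors, $\langle\cdot,\cdot\rangle$ is the full contraction and $\|\cdot\|_1$ is the sum of the absolute entries.

All variables below have polynomially bounded moments, so negligible events can be ignored in expectations. Set
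$$\delta=d^{-1/2},\qquad\eta=\delta\,d^{1/32},\qquad W=\ell^3d^{3/4},\qquad\Delta=\delta+|\tau-1|.$$
The function $\rho_\tau(D)=d^3/(2D^2)+\tau D$ is minimal at $d_\tau=d\tau^{-1/3}$. Let $D_\tau$ be a closest element of $\mathcal M_n$, and put
$$\mu_D=\delta\big(\rho_\tau(D_\tau)-\rho_\tau(D)\big),\qquad u_D=(D-D_\tau)/d^{3/4}.$$
A *window* is the intersection of $\mathcal M_n$ with an interval that contains $[d_\tau-W/2,d_\tau+W/2]$ and lies in $[d_\tau-2W,d_\tau+2W]$. Its cardinality is denoted by $N$. By (Col), $N^2\ge d$ and $L^2\sim2\log N$. On a window, $\mu$ and $u$ are $\prec1$.

Two facts are used repeatedly. First, let $Y_1,Y_2,\dots$ be independent and $h_{ij}(y,z)=h_{ji}(z,y)$. Outside a negligible event, the degenerate part of the Hoeffding decomposition of a finite sum $\sum_{i\ne j}h_{ij}(Y_i,Y_j)$ is
$$\lesssim\ell^4\Big[\Big(\sum_{i\ne j}\mathbb Eh_{ij}^2\Big)^{1/2}+\sup_{i,y}\Big(\sum_j\mathbb Eh_{ij}(y,Y_j)^2\Big)^{1/2}+\max_{i,j}\|h_{ij}\|_\infty\Big].\tag6$$
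This follows from Giné et al. (2000, Theorem 3.3) and decoupling (de la Peña and Montgomery-Smith, 1995). In every application below, the last two terms in the bracket are $O(\sqrt{D/n})$.

Second, writing $\{\cdot\}$ for the fractional part, Taylor's formula and the midpoint rule give
$$(s_D-s)(t)=-\frac{s'(t)}D\Big(\{Dt\}-\frac12\Big)+O(D^{-2}),\qquad n\beta(D)=\frac{d^3}{2D^2}+O\Big(\frac n{D^4}\Big).\tag7$$
As $s$ is continuous and not constant, $\beta$ never vanishes. Hence $\beta(D)\ge cD^{-2}$ for all $D$.

**Localization and coupling.** Let $T_D$ be the statistic $S_D$ with all weights equal to one, and let $J_D=2\sum_i(s_D-s)(X_i)$. The loss satisfies
$$\mathcal L(D):=n\|s-\widehat s_D\|^2=D+T_D-2\sum_is_D(X_i)+n\|s\|^2\equiv D+T_D-J_D.\tag8$$

**Lemma 7.1.** *Outside a negligible event, $|\widehat D-d_\tau|\le W/2$. Moreover $\mathcal L(D)-n\beta(D)-D\prec\sqrt D$ for all $D\le n$.*

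Consider a Poisson process of intensity $ns$ with independent uniform labels. Let $I_1,I_2$ be its single and double Wiener–Itô integrals. They are centred and mutually orthogonal. For symmetric kernels, $\mathbb E\,I_r(f)I_r(f')$ equals $r!$ times the inner product of $f$ and $f'$ for the intensity (Last and Penrose, 2017, Chapter 12). On a window, define
$$U_D=I_2(K_D)/n,\qquad\widetilde U_D=I_2(wK_D)/n,\qquad\Lambda_D=2I_1(s_D-s),$$
$$x=\delta(\widetilde U+\Lambda),\qquad y=\delta U,\qquad\Xi=(x,y),\qquad\Gamma=\operatorname{Cov}(y),\qquad\mathcal K=\mathbb E\,\Xi^{\otimes3}.$$

**Lemma 7.2.**

1. *$\operatorname{Cov}(x,y)=\Gamma$ and $\operatorname{Cov}(x)=\nu\Gamma+\delta^2\operatorname{Cov}(\Lambda)$. Moreover $\operatorname{Cov}(\Xi)\ge c_0(I\oplus0)$ for a constant $c_0>0$.*
2. *$\Xi$ is the sum of at most $d$ centred 1-dependent vectors $\xi_j$ with $|\xi_j|_\infty\prec\delta$, and $|\Xi|_\infty\prec1$.*
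3. *The entries of $\mathcal K$ are $\prec\delta$. Replacing $\widetilde U$ by $U$ changes them by $O_\prec(\delta|\tau-1|^{1/2})$.*

**Proposition 7.1.** *For any window, one can construct jointly the Poisson process, a standard Gaussian vector $\zeta$ independent of it, and a vector $X'\in[0,1]^n$, with the following properties. The law of $X'$ is within $O_\prec(d^{-9/16})$ of that of the sample in total variation. When computed from $X'$, criterion and loss satisfy, on the window,*
$$-n\widehat R(D)\equiv\sqrt d\,(\mu_D+x_D+\eta\zeta_D)+O_\prec(d^{-3/32}),\qquad\mathcal L(D)\equiv\rho_1(D)+\sqrt d\,y_D+O_\prec(d^{-3/32}).$$

**Gaussian approximation.** For $z\in\mathbb R^N$, let $f_\sigma(z)=\mathbb E\max_i(z_i+\sigma\zeta_i)$. Let $\operatorname{gap}(z)$ be the difference between the two largest coordinates of $z$.

**Lemma 7.3.** *Fix $r\ge1$. Uniformly in $z$ and $\sigma\in[1/n,n]$:*

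1. *$\|\nabla^rf_\sigma(z)\|_1\prec\sigma^{1-r}$.*
2. *An entry of $\nabla^rf_\sigma(z)$ is negligible unless each of its indices $i$ satisfies $z_i\ge\max z-2\ell\sigma$. If $r\ge2$, all entries are negligible unless $\operatorname{gap}(z)\le2\ell\sigma$.*
3. *$\sigma\sum_i\partial_i^2f_\sigma(z)\ge c\,\mathbb 1\{\operatorname{gap}(z)\le\sigma\}$.*
4. *For $0<t\le\sigma$, $\ \mathbb P(\operatorname{gap}(z+\sigma\zeta)\le t)\prec(t/\sigma)\,\mathbb 1\{\operatorname{gap}(z)\le3\ell\sigma\}$.*

A *test function of order $r$* is a family $G_\sigma(x,y)=\langle P(y),\nabla^rf_\sigma(\mu+x)\rangle$. Here each entry of $P$ is an affine function of $y$ whose coefficients have absolute sum $\prec1$.

**Proposition 7.2.** *One has $\mathbb P(\operatorname{gap}(\mu+x)\le3\ell\eta)\prec\eta$. If $Z$ is centred Gaussian with the covariance of $\Xi$ and $G$ has order one, then*
$$\mathbb EG_\eta(\Xi)=\mathbb EG_\eta(Z)+\tfrac16\langle\mathcal K,\mathbb E\nabla^3G_\eta(Z)\rangle+O_\prec(\delta^2/\eta).\tag9$$

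**Gaussian comparison.** Let $M(\mu,\Sigma)$ be the expected maximum of a $\mathcal N(\mu,\Sigma)$ vector. Its derivatives $\partial_i$ and $\nabla$ are taken in $\mu$. By the heat equation, the derivative of $\nabla^rM$ in a direction $(\dot\mu,\dot\Sigma)$ is $\mathcal D\nabla^rM$, where
$$\mathcal D=\dot\mu\cdot\nabla+\tfrac12\langle\dot\Sigma,\nabla^2\rangle.\tag{10}$$
Define
$$A(\mu,\Sigma,\Gamma)=-\mu\cdot\nabla M+\langle\Gamma,\nabla^2M\rangle,\qquad B(\mu,\Sigma)=u\cdot\nabla M.$$
The covariance attached to a procedure is $\Sigma=\operatorname{Cov}(x)+\eta^2I$.

The last three lemmas use the *symmetric window* $|D-D_\tau|\le W$, indexed by $i=D-D_\tau$. This index set and the vector $u$ do not depend on the procedure. Powers of $u$ are taken coordinatewise.

- A symmetric matrix $E$ is *thin* if $\max|E_{ij}|\prec1$ and $\max|E_{ii}|+N^{-2}\sum|E_{ij}|=O(n^{-c})$. The letter $\mathcal T$ stands for any thin matrix.
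- $E\simeq E'$ means that $E-E'$ has entries of the form $\alpha_i+\alpha_j$. Since $\sum_i\partial_iM=1$, such a difference vanishes when contracted with two indices of any $\nabla^rM$.
- A pair $(\mu,\Sigma)$ is *regular with parameters* $\gamma,v\in[c,C]$ if $\Sigma\ge cI$, $\mu=-\gamma u^2+O(n^{-c})$ and $\Sigma\simeq vI+E$, where $E$ is thin and $E_{ij}\lesssim|i-j|^{-1}+n^{-c}$ for $i\ne j$.

Convex combinations of regular pairs are regular. For a procedure, put
$$\gamma=\tfrac32\tau^{4/3},\qquad v=\tau^{-1/3}(\nu a+\tau b),\qquad g=\tau^{-1/3}a,\qquad v'=\nu a-2\tau b.$$
A superscript $0$ refers to Lpo with $p=0$, for which $\tau=\nu=1$. A check accent denotes the reflection $i\mapsto-i$.

**Lemma 7.4.** *The pair $(\mu,\Sigma)$ is regular with parameters $(\gamma,v)$, and $\Gamma\simeq gI+\mathcal T$. Moreover,*
$$\mu-\mu^0=-(\gamma-\gamma^0)u^2+O(\Delta n^{-c}),\quad\Sigma-\Sigma^0\simeq(v-v^0)I+\Delta\mathcal T,\quad\Gamma-\Gamma^0\simeq(g-g^0)I+\Delta\mathcal T,\tag{11}$$
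$$d^{1/4}(\mu-\check\mu)=4\tau^{5/3}u^3+O(n^{-c}),\qquad d^{1/4}(\Sigma-\check\Sigma)\simeq2v'\operatorname{diag}(u)+\mathcal T.\tag{12}$$

**Lemma 7.5.** *If $\Sigma\ge cI$, then $\|\nabla^rM\|_1\prec1$ for $r\ge1$. If $(\mu,\Sigma)$ is regular and $E$ is thin, then for $r\ge0$,*
$$\sum_{i,j}|E_{ij}|\,\|\partial_i\partial_j\nabla^rM\|_1=O(n^{-c}),\qquad\|\nabla^{r+1}M(\mu,\Sigma)-\nabla^{r+1}M(-\gamma u^2,vI)\|_1=O(n^{-c}).$$

**Lemma 7.6.** *Uniformly for $\gamma,v,g\in[c,C]$, the function $A(-\gamma u^2,vI,gI)-Lg/\sqrt v$ and its gradient in $(\gamma,v,g)$ are $o(L)$. At $(-\gamma u^2,vI)$,*
$$\sum_{i,j}u_i^3u_j\,\partial_i\partial_jM=o(L),\qquad\sum_{i,j}u_iu_j\,\partial_i^2\partial_jM=\frac L{2\gamma\sqrt v}+o(L).$$

#### 7.2.2 Outline of the strategy

The criterion is discrete, so an Edgeworth expansion requires some smoothing. Proposition 7.1 supplies it through a random perturbation of $s$ that is statistically undetectable and adds Gaussian noise to the criterion. The resulting Edgeworth correction is as large as the effect under study, up to logarithms, but it cancels between nearby procedures. The Gaussian problems are then compared after centring their windows.

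Several tools are borrowed.

- The bound on the mixture is the $\chi^2$ method of Ingster (see Ingster and Suslina, 2003).
- Item 1 of Lemma 7.3 is a version of an estimate of Anderson et al. (1998).
- Proposition 7.2 adapts the expansions of Barbour (1986) and the smoothing arguments of Fang and Koike (2021) and Chernozhukov et al. (2023). Koike (2024) gives a related expansion for independent summands having Stein kernels.
- Lemma 7.5 is in the spirit of Berman (1964).

#### 7.2.3 Proof of Theorem 3.1

*Step 1: reduction to the Poisson model.* Fix a window. By Lemma 7.1, selection may be restricted to it. On the window,
$$\rho_1(D)-\rho_1(D_\tau)=-\sqrt d\,\mu_D-(\tau-1)d^{3/4}u_D.$$
Hence $\mathcal L(D)-\mathcal L(D_\tau)\prec\sqrt d+|\tau-1|d^{3/4}$, both for the sample and for $X'$.

Let $\widetilde D$ maximize $\mu+x+\eta\zeta$. By Proposition 7.1, the dimension selected from $X'$ equals $\widetilde D$ unless the gap of this vector is at most $\ell^C\delta d^{-3/32}$. By Lemma 7.3(4) and Proposition 7.2, this has probability $\prec\delta d^{-3/32}\le d^{-9/16}$.

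Apply the total variation bound to $\mathcal L(\widehat D)-\mathcal L(D_\tau)$. Since $\mathbb Ey=0$ and $\mathbb E\mathcal L(D_\tau)=\rho_1(D_\tau)-\|s\|^2+O(1/d)$,
$$\begin{aligned}n\mathcal R={}&\rho_1(D_\tau)-\|s\|^2+\sqrt d\;\mathbb E[-\mu_{\widetilde D}+y_{\widetilde D}]-(\tau-1)d^{3/4}\,\mathbb Eu_{\widetilde D}\\&+O_\prec\big(d^{-1/16}+|\tau-1|d^{3/16}\big).\end{aligned}\tag{13}$$

*Step 2: cancellation of the Edgeworth corrections.* Given $\Xi$, the law of $\widetilde D$ is $\nabla f_\eta(\mu+x)$. So (9) applies to both expectations in (13). By Gaussian integration by parts, their main terms are $A(\mu,\Sigma,\Gamma)$ and $B(\mu,\Sigma)$.

Each correction in (9) is a finite sum of contractions of $\mathcal K$, one of $1,u,\mu,\Gamma$, and a derivative of $M$. By Lemma 7.5 it is $\prec\delta$. This suffices for $\mathbb Eu_{\widetilde D}$, whose correction contributes $O_\prec(|\tau-1|d^{1/4})$ to (13).

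For the other expectation, the correction differs from that of the procedure $p=0$ by $O(\Delta n^{-c})$. This is clear when $|\tau-1|>d^{-2/5}$, since then $\delta\le\Delta d^{-1/10}$.

When $|\tau-1|\le d^{-2/5}$, the symmetric window of $p=0$ is also a window for $\tau$, and we use it for both procedures. On this common set of dimensions, $\Gamma$ is the same for both. By Lemma 7.2 and the definition of $\mu$, the entries of $\mu$, $\Sigma$ and $\mathcal K/\delta$ differ by $O_\prec(d^{-3/20})$. Linear interpolation, (10) and the first claim of Lemma 7.5 show that the two corrections differ by $O_\prec(\delta d^{-3/20})$.

The main terms depend negligibly on the window, because $\mu_D\le-c\ell^6$ for $|D-d_\tau|\ge W/2$ while all variances are bounded. From now on they are computed on the symmetric windows. As $\rho_1(D_\tau)=\rho_1(d_\tau)+O(|\tau-1|k+k^2/d)$,
$$n(\mathcal R-\mathcal R^0)=\rho_1(d_\tau)-\rho_1(d)+\sqrt d\,(A-A^0)-(\tau-1)d^{3/4}B+O(\sqrt d\,\Delta n^{-c}).\tag{14}$$

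*Step 3: the term $A$.* Move linearly from $(\mu^0,\Sigma^0,\Gamma^0)$ to $(\mu,\Sigma,\Gamma)$. The derivative of $A$ along this segment is
$$-\dot\mu\cdot\nabla M+\langle\dot\Gamma,\nabla^2M\rangle-\mu\cdot\mathcal D\nabla M+\langle\Gamma,\mathcal D\nabla^2M\rangle .$$
Each term contains exactly one dotted factor. Insert Lemma 7.4. By Lemma 7.5, dropping the thin matrices and the remainders of the means costs $O(\Delta n^{-c})$. At the same cost, the derivatives of $M$ can be evaluated at $(-\gamma u^2,vI)$, with the current parameters.

What remains is the derivative of $A(-\gamma u^2,vI,gI)$ along the segment from $(\gamma^0,v^0,g^0)$ to $(\gamma,v,g)$. This segment has length $O(|\tau-1|)$. Lemma 7.6 gives
$$A-A^0=L\Big[\frac g{\sqrt v}-\frac{g^0}{\sqrt{v^0}}+|\tau-1|\,o(1)\Big]+O(\Delta n^{-c}).$$

*Step 4: the term $B$.* Reflection changes the sign of $B$, so $2B=B(\mu,\Sigma)-B(\check\mu,\check\Sigma)$. Interpolate between these two regular pairs, and use (10), (12) and Lemmas 7.5 and 7.6. With derivatives taken at $(-\gamma u^2,vI)$,
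$$d^{1/4}B=\sum_{i,j}u_j\Big(2\tau^{5/3}u_i^3\,\partial_i\partial_jM+\frac{v'}2u_i\,\partial_i^2\partial_jM\Big)+O(n^{-c})=\frac{v'L}{4\gamma\sqrt v}+o(L).$$

*Step 5: conclusion.* One has
$$\rho_1(d_\tau)=d\Big(\frac{\tau^{2/3}}2+\tau^{-1/3}\Big),\qquad\frac g{\sqrt v}-\frac{(\tau-1)v'}{4\gamma\sqrt v}=H(\tau,\nu).$$
Thus (14) is (4) with $\mathcal R^0$ in place of $\mathcal R_{\rm Loo}$. Taking $p=1$ shows that $n(\mathcal R_{\rm Loo}-\mathcal R^0)=O(n^{-c})$, which proves (4). The last claim follows from (13), since Lemmas 7.4–7.6 give $A^0=L[H(1,1)+o(1)]$. □

#### 7.2.4 Proof of Lemma 7.1

The Hoeffding decomposition reads
$$S_D\equiv-\beta(D)\sum_ir_i+2\sum_ir_i\big[(s_D-s)(X_i)-\mathbb E(s_D-s)(X_i)\big]+\text{degenerate part}.\tag{15}$$
By Bernstein's inequality and (6), outside a negligible event the last two terms are $\lesssim\ell^4(n\beta(D)+D)^{1/2}$ for all $D\le n$.

Let $|D-d_\tau|>W/2$. By (7), $n\beta(D)+\tau D$ exceeds its value at $D_\tau$ by at least $c\ell^6\sqrt d$ when $D\in[d/C,Cd]$. Otherwise, for $C$ large, the excess is at least $c(n\beta(D)+D)\ge cd$. In both cases it dominates the fluctuations, so $D$ is not selected.

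For the loss, decompose $T_D$ in (8). The linear terms cancel up to $O(1)$, and (6) bounds the degenerate part. □

#### 7.2.5 Proof of Lemma 7.2

*A dual family.* By (Smo), neither $s$ nor $s'$ vanishes on some compact subinterval of $(0,1)$. For a large fixed integer $m_0$, this interval supports a symmetric tent function $\varphi$ with base $2/m_0$ and integral one. The Fourier transform of $\varphi$ decays quadratically and vanishes at the non-zero multiples of $m_0$. Put
$$\psi_D(t)=2\pi m_0\,\frac{\varphi(t)}{s'(t)}\sin(2\pi m_0Dt)-c_D\,s(t),$$
where $c_D=O(1/d)$ is chosen so that $\int\psi_D=0$. On a window,
$$\psi_D\lesssim s,\qquad\int\frac{(\sum\alpha_D\psi_D)^2}s\lesssim\sum\alpha_D^2,\qquad D\int(s_D-s)\psi_{D'}=\mathbb 1_{D=D'}+O(1/d).\tag{16}$$
The first bound is clear, and the second follows from the orthogonality of the sines. For the third, use (7) and $\{t\}-\frac12=-\sum_{m\ge1}\sin(2\pi mt)/(\pi m)$. Up to $O(1/d)$, the left side is
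$$\sum_{m\ge1}\frac{m_0}m\int\varphi(t)\big[\cos2\pi(mD-m_0D')t-\cos2\pi(mD+m_0D')t\big]\,dt .$$
The first cosine with $m=m_0$ gives $\mathbb 1_{D=D'}$. All other frequencies are at least $cmd$ in absolute value, and they contribute $O(d^{-2})$.

*Item 1.* The covariance identities follow from the isometry and the moments of $w$. By Cauchy–Schwarz against $\sum\alpha_D\psi_D$, (16) and $N=o(d)$,
$$\operatorname{Var}\Big(\sum\alpha_D\Lambda_D\Big)=4n\int\Big(\sum\alpha_D(s_D-s)\Big)^2s\ \ge\ \frac{cn}{d^2}\sum\alpha_D^2 .$$
Since $\Lambda$ is uncorrelated with $(\widetilde U,U)$, the lower bound follows.

*Item 2.* Each of $U_D,\widetilde U_D,\Lambda_D$ is a sum of centred contributions of bins. If a bin contains $Y$ points, it contributes $(D/n)[(Y-\mathbb EY)^2-Y]$ to $U_D$. Its contribution to $\widetilde U_D$ is a bounded linear combination of this quantity and of $(D/n)\sum_\iota[(Y_\iota-\mathbb EY_\iota)^2-Y_\iota]$, where $Y_\iota$ counts the points with label $\iota$.

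Poisson tails give $(Y_\iota-\mathbb EY_\iota)^2\prec Y_\iota+\mathbb EY_\iota$, and likewise for $Y$. As $\mathbb EY\lesssim n/d$, both contributions are $\prec1$. So is the contribution to $\Lambda_D$, by Bernstein's inequality.

Cut $[0,1]$ into $\lfloor d/2\rfloor$ equal intervals, and let $\xi_j$ collect the bins whose left end lies in the $j$-th one. Then $\xi_j$ depends only on intervals $j$ and $j+1$, which gives 1-dependence. Hoeffding's inequality, applied after truncation to even and odd $j$ separately, gives $|\Xi|_\infty\prec1$.

*Item 3.* Only $O(d)$ triples of blocks contribute to $\mathcal K$, each by $O_\prec(\delta^3)$. By the isometry, the contribution of a bin to $\widetilde U_D-U_D$ has variance $\lesssim\nu-1\lesssim|\tau-1|$. Cauchy–Schwarz concludes. □

#### 7.2.6 Proof of Proposition 7.1

*Perturbation.* Let $\eta_0=d^{1/32}$ and
$$\chi=\sum_D\alpha_D\psi_D,\qquad\alpha_D=\frac{\eta_0D}{2n}\,\zeta_D\,\mathbb 1\{|\zeta_D|\le\ell\}.$$
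The $\alpha_D$ are independent, symmetric and bounded by some $\bar\alpha\prec\eta_0d^{-2}$. By (16),
$$|\chi|\prec\eta_0d^{-5/4}s,\qquad n\|\chi\|^2\prec\eta_0^2d^{-1/4},\qquad2n\int(s_D-s)\chi=\eta_0\zeta_D+O_\prec(\eta_0d^{-1/4}).$$
The first bound holds surely, so $s+\chi$ is a density. Given $\zeta$, let $X'$ be an i.i.d. sample from it.

Let $\widetilde\chi$ be an independent copy of $\chi$. The likelihood ratio of the law of $X'$ to that of the original sample has second moment
$$\mathbb E\Big(1+\int\frac{\chi\widetilde\chi}s\Big)^n\le\mathbb E\exp\Big(n\int\frac{\chi\widetilde\chi}s\Big)\le\exp(Cn^2\bar\alpha^4N).$$
The last step uses Hoeffding's lemma and the bound (16) on the Gram matrix. Since $n^2\bar\alpha^4N\prec d^{-9/8}$, the total variation bound follows.

*Coupling.* Given $\zeta$, take i.i.d. maximally coupled pairs $(X_i,X_i')$ with densities $s$ and $s+\chi$. Then $X$ is independent of $\zeta$, and $\pi_0:=\mathbb P(X_i\ne X_i'\mid\zeta)\prec\eta_0d^{-5/4}$. Conditionally on $\zeta$, decompose $S_D(X')-S_D(X)$ as a $U$-statistic of the pairs.

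- Its mean is $(\sum r_i)(2\int s_D\chi+\|\Pi_D\chi\|^2)\equiv\eta_0\zeta_D+O_\prec(\eta_0^2d^{-1/4})$.
- Modulo $\equiv$, its linear part is the centred sum of the terms $2r_i[(s_D-s)(X_i')-(s_D-s)(X_i)+\Pi_D\chi(X_i')]$. These are $\lesssim1/d$, and their total variance is $\lesssim n\pi_0/d^2+n\|\chi\|^2\prec\eta_0^2d^{-1/4}$.
- For its degenerate part, the first sum in (6) is $\lesssim\pi_0d\prec\eta_0d^{-1/4}$.

Hence $S_D(X')\equiv S_D(X)+\eta_0\zeta_D+O_\prec(d^{-3/32})$. The same holds for $T_D$ and for $J_D$. In particular, the term $\eta_0\zeta_D$ cancels in (8).

*Poissonization.* Take $V=1$ for Lpo. Extend $(X_i)$ to an infinite i.i.d. sequence, and draw independent Poisson variables $n_\iota$ of mean $n/V$, with sum $n^*$. All this is independent of $\zeta$. Label the indices $i\le n^*$ so that label $\iota$ occurs $n_\iota$ times, changing as few old labels as possible and without looking at the $X_i$. This yields the labelled Poisson process.

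Condition on the counts. Let $w^*_{ij}$ be the value of $w$ at the new labels, and let $r_i^*=n^{-1}\sum_{j\ne i}w^*_{ij}$. Weights of absent indices are zero.

One has $n^*-n\prec\sqrt n$. Moreover $O_\prec(\sqrt{nV})$ labels change, and each change affects $O_\prec(n/V)$ weights. Thus $\sum(w^*_{ij}-w_{ij})^2\prec n^{3/2}$, and $r_i^*=1+O_\prec(n^{-1/2})$ for $i\le n^*$.

In (15), the mean therefore changes by $O_\prec(\sqrt n/d^2)$. The changes of the linear and degenerate parts have variances $\prec\sqrt n/d^2$ and $\prec d/\sqrt n$. By Bernstein's inequality and (6), $S_D$ changes by $O_\prec(d^{-1/4})$ modulo $\equiv$. So do $T_D$ and $J_D$.

For the Poisson process, exactly,
$$S_D\equiv\widetilde U_D+\Lambda_D-n\beta(D),\qquad T_D\equiv U_D+\Lambda_D-n\beta(D),\qquad J_D=\Lambda_D-2n\beta(D).$$
Combining this with (2), (7) and (8) completes the proof. □

#### 7.2.7 Proof of Lemma 7.3

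By scaling and translation, assume $\sigma=1$ and $\max z=0$. With $\Phi$ the normal distribution function,
$$\nabla^rf_1(z)=-\int_{\mathbb R}\nabla_z^r\prod_j\Phi(t-z_j)\,dt .$$
The range $t>\ell$ is negligible because of a differentiated factor. The range $t<-\ell$ is negligible because of the factor of a maximal coordinate. For $|t|\le\ell$, a term is negligible if some differentiated factor has $t-z_j>\ell$. This proves the first part of item 2.

If $\operatorname{gap}(z)>2\ell$, only the entry whose indices are all the maximal one remains. For $r\ge2$ it is negligible too, because $\sum_j\partial_jf_1=1$. This proves item 2.

For $|t'|\le\ell$ and $1\le m\le r$, one has $\Phi^{(m)}(t')\lesssim\ell^m\Phi(t')(1-\Phi(t'))$. Put $S=\sum_j(1-\Phi(t-z_j))$. The absolute values of the remaining terms sum to at most $C\ell^r\sum_{m\le r}S^me^{-S}\lesssim\ell^r$. Integration over $|t|\le\ell$ gives item 1.

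Since $f_\sigma$ is convex in $\sigma$,
$$\sum_i\partial_i^2f_1=\partial_\sigma f_\sigma|_{\sigma=1}\ge f_1-f_0\ge0.$$
If $\operatorname{gap}(z)\le1$, then $f_1-f_0\ge\mathbb E\max(\zeta_1,\zeta_2-1)>0$. This is item 3.

For item 4, the probability is negligible if $\operatorname{gap}(z)>3\ell$. In general it equals $\sum_i\mathbb P(m_i\le\zeta_i\le m_i+t)$, where $m_i=\max_{j\ne i}(z_j+\zeta_j)-z_i$ is independent of $\zeta_i$. The contribution of $m_i>\ell$ is negligible. Below $\ell+1$ the normal hazard rate is $\lesssim\ell$, so the rest is $\lesssim\ell t\sum_i\mathbb P(\zeta_i\ge m_i)=\ell t$. □

#### 7.2.8 Proof of Proposition 7.2

*A cumulant expansion.* For the smooth functions $h$ used below,
$$\mathbb E[\Xi\cdot\nabla h(\Xi)]=\langle\operatorname{Cov}\Xi,\mathbb E\nabla^2h(\Xi)\rangle+\tfrac12\langle\mathcal K,\mathbb E\nabla^3h(\Xi)\rangle+O_\prec\Big(\delta^2\,\mathbb E\sup_{|z|_\infty\le\eta}\|\nabla^4h(\Xi+z)\|_1\Big).\tag{17}$$
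To see this, fix $j$ and put $Y_r=\sum_{|j'-j|\le r}\xi_{j'}$. Write $\approx$ for equality up to Taylor remainders involving $\nabla^4h$ and four block factors. Since $\xi_j$ is centred and independent of $\Xi-Y_1$,
$$\mathbb E[\xi_j\cdot\nabla h(\Xi)]\approx\mathbb E\langle\xi_j\otimes Y_1,\nabla^2h(\Xi)\rangle-\tfrac12\mathbb E\langle\xi_j\otimes Y_1^{\otimes2},\nabla^3h(\Xi)\rangle .$$
The tensor $F=\xi_j\otimes Y_1-\mathbb E(\xi_j\otimes Y_1)$ is centred and independent of $\Xi-Y_2$. Hence
$$\mathbb E\langle F,\nabla^2h(\Xi)\rangle\approx\mathbb E\langle F\otimes Y_2,\nabla^3h(\Xi)\rangle .$$
Both tensors of order three are independent of $\Xi-Y_3$. Up to $\approx$, they can be replaced by their expectations.

Summing over the at most $\delta^{-2}$ blocks gives (17), with some deterministic tensor in place of $\mathcal K/2$. For a homogeneous cubic $h$ the remainders vanish, which identifies the symmetrization of that tensor as $\mathcal K/2$.

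*Interpolation.* By Lemma 7.2, $Z$ has the law of $Z'+\sqrt{c_0}\,(\zeta,0)$, with $Z'$ Gaussian and $Z',\zeta,\Xi$ independent. For $\sigma\in[\eta,1]$ and $t\in[0,1]$, put
$$\sigma_t^2=\sigma^2+c_0t,\qquad\Xi_t=(x_t,y_t)=\sqrt{1-t}\,\Xi+\sqrt t\,Z'.$$
For $G$ of order $r$, define
$$\Psi(t)=\mathbb EG_\sigma(\sqrt{1-t}\,\Xi+\sqrt t\,Z)=\mathbb EG_{\sigma_t}(\Xi_t).$$
Let $q=1+\sup_{t,\sigma}\mathbb E\sum_i\partial_i^2f_{\sigma_t}(\mu+x_t)$, which is finite. Then
$$\mathbb P\big(\operatorname{gap}(\mu+x_t)\le3\ell\sigma_t\big)\prec q\,\sigma_t.\tag{18}$$
This is trivial if $3\ell\sigma_t>1$. Otherwise $3\ell\sigma_t=\sigma'_t$ for some $\sigma'\in[\eta,1]$, and Lemma 7.3(3) applies.

For $m=3,4$, Lemma 7.3(1, 2) and (18) give
$$\mathbb E\sup_{|z|_\infty\le\eta}\|\nabla^mG_{\sigma_t}(\Xi_t+z)\|_1\prec q\,\sigma_t^{2-r-m}.$$
Differentiate $\Psi$, using (17) for $\Xi$ and Gaussian integration by parts for $Z$. The second-order terms cancel, and
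$$\Psi'(t)=-\frac{\sqrt{1-t}}4\langle\mathcal K,\mathbb E\nabla^3G_{\sigma_t}(\Xi_t)\rangle+O_\prec(q\,\delta^2\sigma_t^{-2-r}).\tag{19}$$
In particular $\Psi'(t)\prec q\delta\sigma_t^{-1-r}$, so that
$$\Psi(t)-\Psi(1)\prec q\,\delta\,\sigma_t^{1-r}.\tag{20}$$

Apply (20) to $G_\sigma=\sum_i\partial_i^2f_\sigma(\mu+x)$, for which $\Psi(1)\prec1$. This gives $q\prec1+q\delta/\eta=1+qd^{-1/32}$, hence $q\prec1$. The first claim now follows from (18).

Finally take $r=1$ and $\sigma=\eta$. The function $\delta^{-1}\langle\mathcal K,\nabla^3G\rangle$ is a sum of test functions of orders three and four. By (20), the contraction in (19) equals $\langle\mathcal K,\mathbb E\nabla^3G_\eta(Z)\rangle+O_\prec(\delta^2\sigma_t^{-3})$. Since $\int_0^1\sigma_t^{-3}dt\lesssim1/\eta$, integrating (19) proves (9). □

#### 7.2.9 Proof of Lemma 7.4

*Means.* Let $P(z)=\frac12(1+z)^{-2}+z-\frac12=\frac32z^2-2z^3+O(z^4)$. Since $|D_\tau-d_\tau|\le k$,
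$$\mu_i=-\tau^{2/3}\sqrt d\;P(\tau^{1/3}d^{-1/4}u_i)+O_\prec(kd^{-3/4}).$$
By (Col), $kd^{-3/4}\lesssim\delta d^{-1/52}$. Adding $\gamma u_i^2$ to the main term leaves a function that is $\prec d^{-1/4}$, as is its derivative in $\tau$. All claims about $\mu$ follow.

*Covariances.* Let $D'=D+h$. One has $\operatorname{Cov}(U_D,U_{D'})=2DD'\sum_J(\int_Js)^2$, where $J$ ranges over the cells of the common refinement of the two partitions. Moreover $(\int_Js)^2=|J|\int_Js^2+O(|J|^4)$. Together with (7), this gives
$$\operatorname{Cov}(U_D,U_{D'})=\int F_1(Dt,D't)\,2s^2\,dt+O(1),\qquad\operatorname{Cov}(\Lambda_D,\Lambda_{D'})=\int F_2(Dt,D't)\,ss'^2\,dt+O(1),$$
where
$$\begin{aligned}F_1(y,z)&=\min\big(D'\{y\},D\{z\}\big)+\min\big(D'(1-\{y\}),D(1-\{z\})\big),\\F_2(y,z)&=\frac{4n}{DD'}\big(\{y\}-\tfrac12\big)\big(\{z\}-\tfrac12\big).\end{aligned}$$
Expand either function as $F=\sum\widehat F(j,j')e^{2\pi\mathrm i(jy-j'z)}$, and write $[j]=1+|j|$. Then $\widehat F(j,j')\lesssim d/([j][j'])$. For $F_1$ this holds because it is a mixture, of total mass $O(d)$, of products of indicators of intervals.

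The Fourier coefficients of the weights $2s^2$ and $ss'^2$ are $\lesssim1/[j]$. Hence the pair $(j,j')$ contributes at most $Cd/([j][j'][jD-j'D'])$. There are three kinds of pairs.

(a) *Pairs with $j\ne j'$ and $|jD-j'D'|\ge D/2$.* Their total is $\lesssim\sum_{j,j'}1/([j][j'][j-j'D'/D])\lesssim1$.

(b) *Pairs with $m=j-j'\ne0$ and $|mD-j'h|<D/2$.* These require $h\ne0$ and $|j|,|j'|\ge c|m|d/|h|$. Their total is $\lesssim d\,R(D,h)$, where $R(D,0)=0$ and
$$R(D,h)=\frac{h^2}{d^2}\sum_{m\ge1}\frac1{m^2}\sum_{z\in mD+h\mathbb Z,\ |z|\le d}\frac1{[z]}\ \prec\ \delta .$$
As $D$ runs through $|h|$ consecutive integers, $mD$ hits each class modulo $h$ at most $\min(m,|h|)$ times. So the sum of $R(D,h)$ over the window is $\prec(h^2/d^2)\,W/|h|$. Summing over $h$ gives $O_\prec(W^3/d^2)=O_\prec(\delta d^{3/4})$. Since $N^2\ge d$, the errors from (a) and (b) are dominated by $d\delta$ times a thin matrix.

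(c) *Pairs with $j=j'$.* They sum to the integral of $\bar F(ht)$ against the weight, where $\bar F(z)=\int_0^1F(y,y+z)\,dy$. For $h=0$, one has $\bar F_1(0)=D$ and $\bar F_2(0)=n/(3D^2)$. The means of $\bar F_1$ and $\bar F_2$ are
$$\frac{D+D'}3-\frac{h^2}{3\max(D,D')}\qquad\text{and}\qquad0.$$
For $h\ne0$, integration by parts shows that the centred part of $\bar F$ contributes $O(\|F\|_\infty/|h|)$. Now $\|F\|_\infty\lesssim d$, and for fixed $h$ the function $F$ is $C$-Lipschitz in $D$ for the supremum norm.

Dividing by $d$, one obtains, modulo $\simeq$ and up to $\delta\mathcal T$,
$$\Gamma_{D,D+h}=\frac{aD}d\,\mathbb 1_{h=0}+\omega_1(D,h),\qquad\delta^2\operatorname{Cov}(\Lambda_D,\Lambda_{D+h})=\frac{bd^2}{D^2}\,\mathbb 1_{h=0}+\omega_2(D,h).$$
Here each $\omega$ vanishes for $h=0$. For $h\ne0$, both $\omega$ and $d$ times its Lipschitz constant in $D\in[d/2,2d]$ are $\lesssim1/|h|+h^2/d^2$. This majorant is a thin matrix.

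Recall that $\Sigma=\nu\Gamma+\delta^2\operatorname{Cov}(\Lambda)+\eta^2I$, where $\eta^2I$ is of the form $\delta\mathcal T$. Regularity and $\Gamma\simeq gI+\mathcal T$ follow.

Passing from $p=0$ to the given procedure preserves $h$, shifts $D$ by $d_\tau-d+O(k)=O(d\Delta)$, and changes $\nu$ by $O(\Delta)$. This gives (11).

Replacing $(i,j)$ by $(-j,-i)$ preserves $h$ and shifts $D$ by $O(W)$. The function $\nu aD+bd^3/D^2$ has derivative $v'$ at $d_\tau$. This gives (12). □

#### 7.2.10 Proof of Lemma 7.5

Take $\sigma=1/\ell$ and write $M=\mathbb Ef_\sigma(\mu+Z)$ with $Z\sim\mathcal N(0,\Sigma-\sigma^2I)$. The first claim follows from Lemma 7.3(1).

Now let the pair be regular. Subtract from $Z$ the average of its coordinates, which leaves the derivatives of $f_\sigma$ unchanged. By regularity, $\operatorname{Var}Z_i=v+o(1)$, and $\operatorname{Cov}(Z_i,Z_j)=o(1)$ for $|i-j|\ge\ell$. Since $\operatorname{Var}(Z_i-Z_j)\ge c$, also $\operatorname{Var}(Z_i+Z_j)\le4v-c$ for all $i\ne j$.

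Apply the Sudakov–Fernique inequality to the multiples of $k\lceil\ell\rceil$ with $|u_i|\le1$. It gives $\mathbb E\max(\mu+Z)\ge(1-o(1))\sqrt v\,L$. Fix a small $\vartheta>0$. By Gaussian concentration, the event $\max(\mu+Z)<(1-\vartheta)\sqrt v\,L$ has probability $O(n^{-c})$, with $c$ depending on $\vartheta$.

By Lemma 7.3(1), this event contributes $O(n^{-c})$ to the sum in the statement. So do the diagonal entries of $E$.

Outside this event, Lemma 7.3(2) makes the term $(i,j)$ negligible unless $Z_i+Z_j\ge2(1-2\vartheta)\sqrt v\,L$. There are two cases.

- For the $O(\ell N)$ pairs with $0<|i-j|<\ell$, this has probability at most $N^{-1-c}$, provided $\vartheta$ is small.
- For the other pairs, the probability is at most $N^{-2+8\vartheta+o(1)}$, while $\sum|E_{ij}|=O(N^2n^{-c})$.

Choosing $\vartheta$ small enough proves the second claim. For the third, interpolate linearly to $(-\gamma u^2,vI)$ and apply (10) together with the first two claims. □

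#### 7.2.11 Proof of Lemma 7.6

Let $\lambda=\gamma/\sqrt v$, and let $\hat\imath$ attain $Y=\max_i(\zeta_i-\lambda u_i^2)$. Then $Y/L\to1$ in every $L^r$, and $L/2\le Y\le\ell$ outside a negligible event.

Given $Y$ in this range, the law of $\hat\imath$ is proportional to $(\Phi'/\Phi)(Y+\lambda u_i^2)$, hence to $(1+o(1))\exp(-\lambda Yu_i^2-\lambda^2u_i^4/2)$. The grid of the $u_i$ has polynomially small mesh. Riemann sums and $\zeta_{\hat\imath}=Y+\lambda u_{\hat\imath}^2$ give, for fixed $m,r\ge0$,
$$\mathbb E\big[u_{\hat\imath}^{2m}\zeta_{\hat\imath}^{\,r}\big]=(1+o(1))\,\frac{(2m-1)!!\;L^r}{(2\lambda L)^m}.\tag{21}$$

The matrix $\nabla^2M$ has non-positive off-diagonal entries and zero row sums, and $\partial_i^2M=v^{-1/2}\mathbb E[\zeta_i\mathbb 1_{\hat\imath=i}]$. Therefore, for $m\ge1$,
$$0\le\sum_{i,j}u_i^mu_j^m\,\partial_i\partial_jM\le2v^{-1/2}\,\mathbb E[u_{\hat\imath}^{2m}\zeta_{\hat\imath}]=O(1).\tag{22}$$
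By Cauchy–Schwarz, this proves the claim on $\sum u_i^3u_j\partial_i\partial_jM$.

Next, $A=\gamma\,\mathbb Eu_{\hat\imath}^2+(g/\sqrt v)\,\mathbb E\zeta_{\hat\imath}$. With $F(\lambda)=\mathbb EY$, one has $\mathbb Eu_{\hat\imath}^2=-F'$ and $\mathbb E\zeta_{\hat\imath}=F-\lambda F'$. Their derivatives in $\lambda$ are $-F''$ and $-\lambda F''$, which are $O(1)$ by (22) with $m=2$. By (21), $\mathbb Eu_{\hat\imath}^2=o(1)$ and $\mathbb E\zeta_{\hat\imath}=L+o(L)$. The claims on $A$ follow.

Finally, $\sum_ju_j\partial_i^2\partial_jM=v^{-1}\mathbb E[(\zeta_i^2-1)u_{\hat\imath}]$. Exchanging $\zeta_j$ and $\zeta_{-j}$ for all $j\ne\pm i$ shows that the event $\hat\imath\ne\pm i$ contributes zero. Hence
$$\sum_{i,j}u_iu_j\,\partial_i^2\partial_jM=v^{-1}\,\mathbb E\big[u_{\hat\imath}^2(\zeta_{\hat\imath}^2-\zeta_{-\hat\imath}^2)\big].$$
Given $\hat\imath\ne0$ and $Y\ge0$, the variable $\zeta_{-\hat\imath}$ is standard normal, conditioned to lie below a non-negative level. Its second moment is thus bounded. By (21), the right side is $L/(2\lambda v)+o(L)=L/(2\gamma\sqrt v)+o(L)$. □

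## References

Anderson, N. H., Hall, P., and Titterington, D. M. (1998). Edgeworth expansions in very-high-dimensional problems. *J. Statist. Plann. Inference*, 70.

Arlot, S. (2008). V-fold cross-validation improved: V-fold penalization. arXiv:0802.0566.

Arlot, S. (2019). Minimal penalties and the slope heuristics: a survey. arXiv:1901.07277.

Arlot, S. and Lerasle, M. (2016). Choice of V for V-fold cross-validation in least-squares density estimation. *J. Mach. Learn. Res.*, 17.

Barbour, A. D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. *Probab. Theory Relat. Fields*, 72.

Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.*, 35.

Breiman, L. and Spector, P. (1992). Submodel selection and evaluation in regression. The X-random case. *Int. Statist. Rev.*, 60.

Celisse, A. (2009). Density estimation via cross-validation: Model selection point of view. Preprint, April 2009.

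Celisse, A. (2014). Optimal cross-validation in density estimation with the $L^2$-loss. *Ann. Statist.*, 42.

Chernozhukov, V., Chetverikov, D., and Koike, Y. (2023). Nearly optimal central limit theorem and bootstrap approximations in high dimensions. *Ann. Appl. Probab.*, 33.

de la Peña, V. H. and Montgomery-Smith, S. J. (1995). Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.*, 23.

Fang, X. and Koike, Y. (2021). High-dimensional central limit theorems by Stein's method. *Ann. Appl. Probab.*, 31.

Giné, E., Latała, R., and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*. Birkhäuser.

Hall, P. and Johnstone, I. (1992). Empirical functionals and efficient smoothing parameter selection. *J. Roy. Statist. Soc. Ser. B*, 54.

Hall, P. and Marron, J. S. (1987). Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. *Probab. Theory Relat. Fields*, 74.

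Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Maillard, G. (2021). Local asymptotics of cross-validation in least-squares density estimation. arXiv:2106.09962.

Nachum, I., Urbanke, R., and Weinberger, T. (2026). Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859.

Rudemo, M. (1982). Empirical choice of histograms and kernel density estimators. *Scand. J. Statist.*, 9.

Saumard, A. and Navarro, F. (2018). Finite sample improvement of Akaike's information criterion. arXiv:1803.02078.

Scott, D. W. (1979). On optimal and data-based histograms. *Biometrika*, 66.

Stone, C. J. (1985). An asymptotically optimal histogram selection rule. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II. Wadsworth.
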